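# Optimal estimation of the cross-covariance function for sparse noise-contaminated data with unpaired curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two random functions are measured with error at a few random times on each of $n$ subjects. We ask what can be gained, in estimating their cross-covariance, from further subjects on whom only one of the two functions is measured. The law of these unpaired curves does not depend on how the two processes are coupled. Nevertheless, they can improve the minimax rate by a power of $n$. For sample paths in a reproducing kernel Hilbert space of smoothness $\nu$, we determine the minimax risk up to constants, for all sample sizes and sampling frequencies. In a sparse study the rate moves from $n^{-2\nu/(2\nu+1)}$ to $n^{-(4\nu+1)/(4\nu+3)}$, which is also the optimal rate when both marginal laws are known. To reach it, order $n^{1/(4\nu+3)}(\log n)^{2\nu-1}$ fully observed unpaired curves of each kind are necessary and sufficient. In contrast, sparsely observed unpaired curves leave the rate unchanged until their number exceeds $n^{(4\nu+1)/(2\nu+1)}$.

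## 1 Introduction

In functional data analysis, the linear dependence between two random curves $X$ and $Y$ is described by their cross-covariance function $C_{XY}$. This function underlies functional linear regression (Yao *et al.*, 2005) and functional singular component analysis (Yang *et al.*, 2011). In longitudinal studies it has to be estimated from measurements
$$
\begin{aligned}
U_{ij}&=X_i(S_{ij})+\varepsilon_{ij}, & j&=1,\dots,m_1,\\
V_{ij}&=Y_i(T_{ij})+\varepsilon'_{ij}, & j&=1,\dots,m_2,
\end{aligned}\qquad i=1,\dots,n,\tag{1}
$$
taken at independent random times.

Cai and Yuan (2010) studied covariance estimation for sample paths in a reproducing kernel Hilbert space (RKHS) whose kernel has eigenvalues of order $j^{-2\nu}$. Mostafaiy, FaridRohani and Chenouri (2017) carried this approach over to model (1). For $C_{XY}$ under integrated squared error they gave the rate
$$
\frac1n+\Big(\frac{\log n}{nm}\Big)^{2\nu/(2\nu+1)},\tag{2}
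$$
where $m$ is the harmonic mean of $m_1$ and $m_2$. For the covariance of a single process, in a Fourier model with bounded observations, Chang and Hu (2026) removed the logarithm by thresholding the singular values of frequency blocks. Other recent minimax results include Gupta and Sriperumbudur (2026) on means and covariances and Yan and Yao (2026) on regression.

Since $X$ and $Y$ have separate schedules in (1), a subject may well have measurements of only one of them. Curves of one kind may also be available from another study of the same population. Such subjects supply no products $U_{ij}V_{il}$, so estimators that smooth these products use them only for the means. This paper asks how much they are worth. In addition to (1), we observe

- $N_1$ independent copies of $X$, each with $r_1$ noisy measurements at random times;
- $N_2$ independent copies of $Y$, each with $r_2$ such measurements.

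Here $m_1,m_2\ge1$ and $2\le r_1,r_2\le\infty$. The value $r_i=\infty$ means that the curves are observed exactly.

In fixed dimension, unpaired observations and known marginals improve asymptotic variances but not the root-$n$ rate; see Wilks (1932) and Bickel *et al.* (1991). Benaych-Georges *et al.* (2019) use the marginal sample covariances of paired data to shrink a large cross-covariance matrix. Tan *et al.* (2026) give upper bounds for classifying noisy curves with unlabelled data. For Gaussian mixtures, Ţifrea *et al.* (2023) show that the semi-supervised rate is the better of the supervised and unsupervised rates, and one term of our rate has this form. We know of no earlier work on the effect of unpaired curves on the rate for $C_{XY}$.

Our contributions are as follows.

a) We find the minimax risk for $C_{XY}$ up to constants, uniformly in the seven design parameters $n,m_1,m_2,N_1,N_2,r_1,r_2$. The upper bound needs only four moments of the curves and two of the errors.

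b) We find the minimax risk when the marginal laws are known. For sparse data it is smaller than (2) by a power of $n$, and it depends on the product $m_1m_2$ as well as on the harmonic mean.

c) We determine how many unpaired curves are needed to match known marginals. For $\nu=1$ and bounded $m_1,m_2$, the rate improves from $n^{-2/3}$ to $n^{-5/7}$. This takes order $n^{25/14}$ sparse curves, or only order $n^{1/7}\log n$ fully observed ones.

Section 2 collects notation and three tools. Section 3 constructs the estimator, Section 4 states the rates, and Section 5 contains the proofs.

## 2 Notation and fundamental results

### 2.1 Covariance operators

Let $X$ and $Y$ be centred processes on $\mathcal T=[0,1]$. The observation times are uniform on $\mathcal T$. The errors are identically distributed with mean zero and variance $\sigma^2>0$. Subjects are independent, and all times and errors are independent of each other and of the curves. Remarks 2 and 3 treat unknown means and an unknown design density.

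We identify $C_{XY}(s,t)=\mathrm E[X(s)Y(t)]$, $C_{XX}$ and $C_{YY}$ with their integral operators. The symbol $\|\cdot\|$ denotes the $L_2$ norm of a function, the Euclidean norm of a vector, or the operator norm. We write $\|\cdot\|_1$ for the nuclear norm and $s_l(\cdot)$ for singular values. The Hilbert–Schmidt norm $\|\cdot\|_2$ equals the $L_2(\mathcal T^2)$ norm of the kernel. A *dyadic* number is one of $1,2,4,\dots$.

Let $K(s,t)=\sum_j\rho_j\varphi_j(s)\varphi_j(t)$ be a continuous Mercer kernel, where $(\varphi_j)$ is an orthonormal basis of $L_2$. Its RKHS is denoted by $\mathcal H$.

The marginals restrict the cross-covariance through the following standard inequalities; compare Baker (1973).

**Lemma 1.** *For orthogonal projections $\Pi,\Pi'$ in $L_2$,*
$$
\|\Pi C_{XY}\Pi'\|_1^2\le \mathrm E\|\Pi X\|^2\,\mathrm E\|\Pi'Y\|^2,\qquad
\|\Pi C_{XY}\Pi'\|_2^2\le\|\Pi C_{XX}\Pi\|\;\mathrm E\|\Pi'Y\|^2 .
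$$

The second inequality involves only the operator norm of $\Pi C_{XX}\Pi$. We shall use the unpaired curves to choose projections that make this norm small.

### 2.2 Medians and thresholding

The next lemma is a uniform median-of-means bound in the spirit of Lugosi and Mendelson (2019). Its proof adapts the Gaussian smoothing of Catoni and Giulini (2017) and the counting argument of Oliveira and Rico (2022). The median of an even number of values is the midpoint of the middle two.

**Lemma 2.** *Let $D_1,\dots,D_k$ be i.i.d. random matrices. Suppose that $\mathrm E(u^\top D_1v)^2\le(u^\top Au)(v^\top A'v)$ for all $u,v$, where $A,A'$ are positive semidefinite. Let $s>0$ satisfy*
$$
s^2\ge(\|A\|+\operatorname{tr}A/k)(\|A'\|+\operatorname{tr}A'/k),
$$
*and put $\Delta=\sup_{\|u\|,\|v\|\le1}|\operatorname{median}_j u^\top D_jv|$. If $\lambda\ge e^9s$, then $\mathrm P(\Delta>\lambda)\le e^{-k/4}$. If also $k\ge12$, then $\mathrm E(\Delta-\lambda)_+^2\le2\lambda^2e^{-k/4}$.*

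Let $\operatorname{soft}_t$ replace each singular value $s$ of a matrix by $(s-t)_+$. We use a variant of the usual oracle inequality for this map; see Koltchinskii *et al.* (2011).

**Lemma 3.** *For $d_1\times d_2$ matrices $\Theta,\widetilde\Theta$ and $t>0$,*
$$
\|\operatorname{soft}_t(\widetilde\Theta)-\Theta\|_2^2\le24\sum_l\min\{s_l^2(\Theta),t^2\}+3(d_1\wedge d_2)\big(\|\widetilde\Theta-\Theta\|-t\big)_+^2 .
$$

## 3 Estimation procedures

Let $\nu>1/2$ be the smoothness index, and set
$$
\alpha=\frac{2\nu}{2\nu+1},\qquad \bar n=nm_1m_2,\qquad
\delta_i=(N_ir_i^2)^{-2\nu/(4\nu+1)}+(N_ir_i)^{-\alpha}.
$$
Throughout, $1/\infty=0$, and $N_i=0$ is read as $N_i=1$ in formulas for rates.

A batch $(S_j,U_j)_{j\le l}$ of measurements on one curve defines the linear form $Z(f)=l^{-1}\sum_jU_jf(S_j)$. Every subject gives a bilinear form $B(f,g)=Z(f)Z'(g)$ from two batches.

- For a paired subject, the batches are the measurements of $X$ and of $Y$. Then $\mathrm EB(f,g)=\langle f,C_{XY}g\rangle$.
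- For an unpaired copy of $X$, we use two disjoint batches of size $\lfloor r_1/2\rfloor$, or $Z(f)=Z'(f)=\langle X,f\rangle$ if $r_1=\infty$. Then $\mathrm EB(f,g)=\langle f,C_{XX}g\rangle$. Copies of $Y$ are treated alike.

For any one of the three samples, define $\operatorname{med}_k(f,g)$ as follows. Split the sample into $k$ equal groups, discarding fewer than $k$ subjects. Average $B(f,g)$ within each group and take the median of the averages.

### 3.1 Subspaces from the unpaired curves

We use the unpaired copies of $X$ and drop the index $1$. For a small constant $c_1\in(0,1]$, put
$$
\bar\delta=\delta+\frac1n,\qquad J=\lceil\bar\delta^{-1/(2\nu)}\rceil,\qquad h=1+\frac1{r\bar\delta},\qquad k=\Big\lfloor\frac{c_1N}{h^2}\Big\rfloor .
$$
For dyadic $d<J$, let $\mathcal G_d=\operatorname{span}\{\varphi_j:d<j\le J\}$. Among subspaces $\mathcal W\subset\mathcal G_d$ of dimension $\min(d,J-d)$, let $\mathcal W_d$ minimize
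$$
\sup\{\operatorname{med}_k(u,u):u\in\mathcal G_d\ominus\mathcal W,\ \|u\|\le1\}.\tag{3}
$$
If $d\ge J$ or $k=0$, take $\mathcal W_d=\{0\}$. Define $\mathcal V_{1/2}=\{0\}$ and, for dyadic $p$,
$$
\mathcal V_p=\operatorname{span}\{\varphi_1,\dots,\varphi_p\}+\sum_{d\le p}\mathcal W_d,\qquad \mathcal E_p=\mathcal V_p\ominus\mathcal V_{p/2}.
$$
The spaces $\mathcal E_p$ are mutually orthogonal, and $\dim\mathcal E_p\le3p$. The unpaired copies of $Y$ give $\mathcal V'_q$ and $\mathcal E'_q$ in the same way.

### 3.2 Estimating the cross-covariance function

Now use the paired sample. Let $P$ be the least dyadic number with $P\ge n^{1/(2\nu)}$. For dyadic $p,q\le P$, let $C_{pq}$ be the component of $C_{XY}$ in $\mathcal E_p\otimes\mathcal E'_q$. Put
$$
a_p=p^{-2\nu}+1/m_1,\qquad t_p=p^{-2\nu}+p/m_1,
$$
and define $a'_q,t'_q$ likewise with $m_2$. For a large constant $c_2$, let
$$
k_{pq}=\big\lceil t_p/a_p+t'_q/a'_q+20\log(2pq)\big\rceil,\qquad \lambda_{pq}^2=c_2k_{pq}a_pa'_q/n .
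$$
Choose $\widetilde C_{pq}\in\mathcal E_p\otimes\mathcal E'_q$ to minimize
$$
\sup\big\{|\langle u,\widetilde C_{pq}v\rangle-\operatorname{med}_{k_{pq}}(u,v)|:u\in\mathcal E_p,\ v\in\mathcal E'_q,\ \|u\|,\|v\|\le1\big\}.
$$
The estimator is
$$
\widehat C_{XY}=\sum_{p,q\le P}\operatorname{soft}_{2\lambda_{pq}}(\widetilde C_{pq}).\tag{4}
$$
This is blockwise singular value thresholding, as in Chang and Hu (2026), but on blocks learned from the unpaired curves.

Both minimizations reduce to continuous problems on compact sets, and we take measurable minimizers. Since $\nu>1/2$, all $k_{pq}\le n$ once $n\ge n_0(\nu)$. For smaller $n$ we set $\widehat C_{XY}=0$.

## 4 Rates of convergence

Fix $M>0$ and $c\ge3$, and assume that

(a) $\rho_j\asymp j^{-2\nu}$, with $\nu>1/2$.

Let $\mathcal F$ be the set of laws of centred pairs $(X,Y)$ such that $X$, and likewise $Y$, satisfies

(b) $X\in\mathcal H$ almost surely and $\mathrm E\|X\|_{\mathcal H}^2\le M$;

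(c) $\mathrm E\langle X,f\rangle^4\le c\,(\mathrm E\langle X,f\rangle^2)^2$ for all $f\in L_2$.

These are the conditions of Mostafaiy *et al.* (2017), with the RKHS moment bound placed on each process rather than on $X\otimes Y$. For lower bounds only, we also assume that

(d) the errors are Gaussian, and there is a uniformly bounded orthonormal sequence $(e_j)$ in $L_2$ with $\|\sum x_je_j\|_{\mathcal H}^2\lesssim\sum j^{2\nu}x_j^2$ for all finite sums.

For the Sobolev space $\mathcal W_2^\nu[0,1]$, the trigonometric system serves in (d). Constants in $\lesssim$ and $\asymp$ depend only on $K,\nu,M,c,\sigma^2$ and the constants in (d). They never depend on the seven design parameters.

We first describe the subspaces of Section 3.1. For dyadic $p$, let
$$
\tau_p=\sum_{j>p/2}\mathrm E\langle X,\varphi_j\rangle^2,\qquad
\ell_p=\sup\{\langle u,C_{XX}u\rangle:u\perp\mathcal V_{p/2},\ \|u\|\le1\}.
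$$
We always have $\ell_p\le\tau_p\lesssim p^{-2\nu}$. The unpaired curves improve this by a factor of up to $p$.

**Theorem 1.** *Under* (a)–(c), *if $c_1$ is a sufficiently small constant, then for all dyadic $p$,*
$$
\mathrm E\,\ell_p\lesssim\frac{\tau_p}{p\wedge N_1}+\delta_1+\frac1n .
$$

Define
$$
R_0=\frac1n+(nm)^{-\frac{2\nu+1}{2\nu+2}}+(nm_1m_2)^{-\frac{4\nu+1}{4\nu+3}}
$$
and, for $i=1,2$,
$$
R_i=\min\{(nm_i)^{-\alpha},\delta_i\}+N_i^{-\frac1{2\nu+1}}\Big[(nm_i)^{-\alpha}+(nm_1m_2)^{-\alpha}(\log 2N_i)^{\frac{2\nu-1}{2\nu+1}}\Big].
$$

**Theorem 2.** *Under* (a)–(c), *for suitable constants $c_1,c_2$, the estimator* (4) *satisfies*
$$
\sup_{F\in\mathcal F}\mathrm E_F\|\widehat C_{XY}-C_{XY}\|_2^2\lesssim R_0+R_1+R_2 .
$$

The term $R_0$ is what remains when nothing more can be learned about the marginals.

**Theorem 3.** *Assume* (a)–(d). *Let $\mathcal F(P_X,P_Y)$ be the set of laws in $\mathcal F$ with marginals $P_X,P_Y$. For estimators that use the paired sample and may depend on these marginals,*
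$$
\sup_{P_X,P_Y}\ \inf_{\widetilde C}\ \sup_{F\in\mathcal F(P_X,P_Y)}\mathrm E_F\|\widetilde C-C_{XY}\|_2^2\asymp R_0 .
$$
*Knowledge of $C_{XX}$ and $C_{YY}$ suffices for the upper bound.*

The terms $R_1$ and $R_2$ are the costs of learning the two marginals. They too are unavoidable, including their logarithmic factors.

**Theorem 4.** *Under* (a)–(d), *the minimax risk based on all three samples satisfies*
$$
\mathcal R:=\inf_{\widetilde C}\sup_{F\in\mathcal F}\mathrm E_F\|\widetilde C-C_{XY}\|_2^2\asymp R_0+R_1+R_2 .
$$
*The lower bound already holds over the Gaussian laws in $\mathcal F$.*

**Corollary 1.** *Assume* (a)–(d). *Without unpaired curves, $\mathcal R\asymp n^{-1}+(nm)^{-\alpha}$, which is of order $1/n$ if and only if $m\gtrsim n^{1/(2\nu)}$. With known marginals, the risk is of order $1/n$ if and only if $m\gtrsim n^{1/(2\nu+1)}$.*

**Corollary 2.** *Assume* (a)–(d). *Let $m_1,m_2$ be bounded and $N_1=N_2=N$.*

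(i) *If $r_1,r_2$ are bounded, then*
$$
\mathcal R\asymp
\begin{cases}
n^{-\frac{2\nu}{2\nu+1}}, & N\le n^{\frac{4\nu+1}{2\nu+1}},\\[2pt]
N^{-\frac{2\nu}{4\nu+1}}, & n^{\frac{4\nu+1}{2\nu+1}}\le N\le n^{\frac{(4\nu+1)^2}{2\nu(4\nu+3)}},\\[2pt]
n^{-\frac{4\nu+1}{4\nu+3}}, & N\ge n^{\frac{(4\nu+1)^2}{2\nu(4\nu+3)}} .
\end{cases}
$$

(ii) *If $r_1=r_2=\infty$, then*
$$
\mathcal R\asymp n^{-\frac{4\nu+1}{4\nu+3}}+n^{-\frac{2\nu}{2\nu+1}}\Big\{\frac{(\log2N)^{2\nu-1}}N\Big\}^{\frac1{2\nu+1}} .
$$
*The rate for known marginals is then attained if and only if $N\gtrsim n^{1/(4\nu+3)}(\log n)^{2\nu-1}$.*

**Remark 1.** The exponent $(4\nu+1)/(4\nu+3)$ arises because both variables are functions. Without marginal information, a hardest cross-covariance has rank one, with one unknown factor. Known marginals reveal that factor. The hardest laws then give each process $p$ equal eigenvalues of order $p^{-2\nu-1}$ and couple the two eigenspaces by an unknown contraction. This leaves $p^2$ parameters with total squared size $p^{-4\nu-1}$, to be balanced against $p^2/\bar n$.

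**Remark 2.** Theorem 2 extends to unknown means in a fixed ball of $\mathcal H$. Its proof applies unchanged to uncentred second moments. Estimate the two means on separate thirds of the paired sample, by series estimators projected onto that ball, with risks $O(n^{-\alpha})$. Subtract the estimates from the remaining data. Conditions (b) and (c) persist with larger constants. The target changes by the tensor product of the two errors, whose expected squared norm is $O(n^{-2\alpha})=O(1/n)$.

**Remark 3.** Let $\mathcal H=\mathcal W_2^\nu$ with integer $\nu$, and let $r_1,r_2<\infty$. Suppose that the times have an unknown density $f$, bounded below by a fixed positive constant and lying in a fixed ball of $\mathcal H$. The proof of Theorem 2 then applies to $(fX,fY)$, so (4) estimates $(f\otimes f)C_{XY}$. Divide by $\widehat f_1\otimes\widehat f_2$, where $\widehat f_i$ is a rate-optimal density estimator, truncated to the bounds on $f$, based on the $nm_i+N_ir_i$ times for process $i$. Since $C_{XY}$ is bounded, the added risk is of order $\sum_i(nm_i+N_ir_i)^{-\alpha}\lesssim R_1+R_2$.

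**Remark 4.** The estimator uses $\nu$ and the constants of the class, and we do not claim that its two minimizations can be done in polynomial time. Its purpose is to identify the attainable rate.

## 5 Proofs

### 5.1 Proof of Lemma 1

We have $\Pi C_{XY}\Pi'=\mathrm E[\Pi X\otimes\Pi'Y]$ and $\|f\otimes g\|_1=\|f\|\|g\|$. The Cauchy–Schwarz inequality gives the first claim. It also gives
$$
\langle u,C_{XY}v\rangle^2\le\langle u,C_{XX}u\rangle\langle v,C_{YY}v\rangle .
$$
Take the supremum over unit vectors $u$ in the range of $\Pi$, and then sum over an orthonormal basis of the range of $\Pi'$. ∎

### 5.2 Proof of Lemma 2

Fix $y>s$ and put $\beta=\log(y^2/s^2)$. Let $\pi_{u,v}=N(u,I/k)\otimes N(v,I/k)$. Define
$$
\chi_j(x,x')=1\{|x^\top D_jx'|>y\},\qquad \bar\chi=\mathrm E\chi_1,\qquad H=\sum_{j\le k}(\beta\chi_j-e^\beta\bar\chi).
$$
Pointwise, $\mathrm Ee^H\le1$. Hence $\mathrm E\int e^H\,d\pi_{0,0}\le1$.

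For $\|u\|,\|v\|\le1$, we have $\mathrm{KL}(\pi_{u,v}\|\pi_{0,0})\le k$, and Markov's inequality gives $\int\bar\chi\,d\pi_{u,v}\le s^2/y^2$. If $|u^\top D_jv|>y$, the symmetry of the two Gaussian perturbations, used one after the other, gives $\int\chi_j\,d\pi_{u,v}\ge1/4$.

On $\{\Delta>y\}$, some such pair $(u,v)$ has $|u^\top D_jv|>y$ for at least $k/2$ indices. By the variational formula for relative entropy,
$$
\log\int e^H\,d\pi_{0,0}\ge\int H\,d\pi_{u,v}-k\ge\beta k/8-2k .
$$
Markov's inequality now yields $\mathrm P(\Delta>y)\le(e^8s/y)^{k/4}$. For $y\ge\lambda$ this is at most $e^{-k/4}(\lambda/y)^{k/4}$, which proves the first claim. If $k\ge12$, then
$$
\mathrm E(\Delta-\lambda)_+^2\le e^{-k/4}\int_\lambda^\infty2y(\lambda/y)^3\,dy=2\lambda^2e^{-k/4}.\qquad∎
$$

### 5.3 Proof of Lemma 3

Write $\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ consists of the $j$ singular components with singular value above $t$. Clipping singular values at $t$ gives $\widetilde\Theta-\Theta=W_1+W_2$, with
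$$
\|W_1\|\le t,\qquad\|W_2\|_2^2\le(d_1\wedge d_2)(\|\widetilde\Theta-\Theta\|-t)_+^2 .
$$
By Weyl's inequality, $\operatorname{soft}_t(\Theta_1+W_1)$ has rank at most $j$. It is within $2t$ of $\Theta_1$ in operator norm, and hence within $\sqrt{8j}\,t$ in Hilbert–Schmidt norm. The map $\operatorname{soft}_t$ is the proximal map of $t\|\cdot\|_1$, so it is nonexpansive in $\|\cdot\|_2$. Therefore
$$
\|\operatorname{soft}_t(\widetilde\Theta)-\Theta\|_2\le\sqrt{8j}\,t+2\|\Theta_2\|_2+\|W_2\|_2 .
$$
Squaring proves the lemma. ∎

### 5.4 Proof of Theorem 1

We begin with a variance bound. Let $\kappa=\sup_tK(t,t)$. The partial sums of $\sum_j\langle X,\varphi_j\rangle\varphi_j(t)$ converge to $X(t)$ and have second moments at most $\kappa M$. By (c) and Fatou's lemma, $\mathrm EX(t)^4\le c\kappa^2M^2$. For a batch of size $l$,
$$
\mathrm E[Z(f)^2\mid X]\le\langle X,f\rangle^2+\frac1l\int(X^2+\sigma^2)f^2 .
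$$
By (c) and Minkowski's inequality, the right side has $L_2(\mathrm P)$ norm $\lesssim\langle f,C_{XX}f\rangle+\|f\|^2/l$. The two batches of a subject are independent given the curves. The Cauchy–Schwarz inequality thus gives, for a paired subject,
$$
\mathrm EB(f,g)^2\lesssim\big\langle f,(C_{XX}+I/m_1)f\big\rangle\,\big\langle g,(C_{YY}+I/m_2)g\big\rangle.\tag{5}
$$
For an unpaired copy of $X$, the same bound holds with $C_{XX}+I/r_1$ in both factors.

We again drop the index $1$. The theorem follows from $\ell_p\le\tau_p$ if $p=1$ or $N\le1$. So let $N\ge2$, $p=2d$ and $\tau=\tau_p$. Since $\bar\delta\le3$, the definition of $\delta$ gives
$$
J\lesssim\bar\delta^{-1/(2\nu)}\le\min\{Nr\bar\delta,\ Nr^2\bar\delta^2\}.\tag{6}
$$
If $d\ge J$, then $\ell_p\le\tau\lesssim\bar\delta$. Assume therefore that $d<J$. By (6),
$$
e^{-k/4}\lesssim\frac1{k+1}\lesssim\frac{h^2}N\lesssim\frac1N+\frac1J\lesssim\frac1{p\wedge N}.\tag{7}
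$$
If $k=0$, then $p\wedge N\lesssim1$ and $\ell_p\le\tau$ suffices. From now on $k\ge1$.

Let $\Gamma$ be the compression of $C_{XX}$ to $\mathcal G_d$, so that $\operatorname{tr}\Gamma\le\tau$. Put
$$
t=\bar\delta+\frac{\tau+J/r}{kh},\qquad\Lambda=\Gamma+tI .
$$
As $kh\gtrsim N/h$, inequality (6) yields
$$
t\lesssim\bar\delta+\Big(\tau+\frac Jr\Big)\Big(\frac1N+\frac1{Nr\bar\delta}\Big)\lesssim\bar\delta+\frac{\tau}{p\wedge N}.\tag{8}
$$

Let $\bar B_j$ be the average of $B$ over group $j$, viewed as a matrix on $\mathcal G_d$. The group size $b$ is at least $N/(2k)\ge h^2/(2c_1)$. Apply Lemma 2 to
$$
D_j=\Lambda^{-1/2}(\bar B_j-\Gamma)\Lambda^{-1/2}.
$$
By the variance bound we may take
$$
A=A'=c_3b^{-1/2}\Lambda^{-1/2}(\Gamma+I/r)\Lambda^{-1/2},
$$
where $c_3$ does not depend on $c_1$. Both $\|A\|$ and $\operatorname{tr}A/k$ are at most $c_3b^{-1/2}h$. Hence $s=2c_3\sqrt{2c_1}$ is admissible. Fix $c_1$ so that $e^9s\le1/2$. Then, with probability at least $1-e^{-k/4}$,
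$$
|\operatorname{med}_k(u,u)-\langle u,\Gamma u\rangle|\le\tfrac12\big(\langle u,\Gamma u\rangle+t\|u\|^2\big)\quad\text{for all }u\in\mathcal G_d.\tag{9}
$$

Suppose that (9) holds. On the orthogonal complement of a leading eigenspace of dimension $\min(d,J-d)$, the operator $\Gamma$ has norm at most $\tau/d$. So the minimum of (3) is at most $3\tau/(2d)+t/2$. A second use of (9) gives
$$
\langle u,\Gamma u\rangle\le3\tau/d+2t\qquad\text{for }u\in\mathcal G_d\ominus\mathcal W_d,\ \|u\|\le1 .
$$
Every $u\perp\mathcal V_d$ is the orthogonal sum of an element of $\mathcal G_d\ominus\mathcal W_d$ and an element of the closed span of $\{\varphi_j:j>J\}$. The compression of $C_{XX}$ to the latter space has trace $\lesssim\bar\delta$. Thus $\ell_p\lesssim\tau/d+t$.

When (9) fails, we use $\ell_p\le\tau$. Taking expectations and applying (7) and (8) completes the proof. ∎

### 5.5 Proof of Theorem 2

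Since $\|C_{XY}\|_2\lesssim1$, we may assume that $n\ge n_0$. The indices $p,q$ are dyadic, and primes refer to $Y$. Put $w_p=p^{2\nu}\tau_p$ and $w'_q=q^{2\nu}\tau'_q$. Interchanging sums and using (a) and (b) gives
$$
\sum_pw_p+\sum_qw'_q\lesssim1.\tag{10}
$$

*Step 1: one block.* Condition on the unpaired data. The compression of $C_{XX}+I/m_1$ to $\mathcal E_p$ has norm $\lesssim a_p$ and trace $\lesssim t_p\le k_{pq}a_p$. The analogous bounds hold for $Y$. Each group contains at least $n/(2k_{pq})$ subjects. By (5), Lemma 2 applies to the centred group averages with $\lambda=\lambda_{pq}$, provided that $c_2$ is large.

The definition of $\widetilde C_{pq}$ gives $\|\widetilde C_{pq}-C_{pq}\|\le2\Delta$. By Lemmas 2 and 3, the conditional risk on this block is at most a constant times
$$
\sum_l\min\{s_l^2(C_{pq}),\lambda_{pq}^2\}+(p\wedge q)\lambda_{pq}^2e^{-k_{pq}/4}.\tag{11}
$$
Here $\lambda_{pq}^2\lesssim pq/n$ and $e^{-k_{pq}/4}\le(2pq)^{-5}$. The last terms in (11) therefore sum to $O(1/n)$.

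*Step 2: the tails.* For $i=1,2$, define
$$
(\widetilde N_i,\widetilde\delta_i)=
\begin{cases}(N_i,\ \delta_i+1/n)&\text{if }\delta_i\le(nm_i)^{-\alpha},\\ (1,\ 1/n)&\text{otherwise.}\end{cases}
$$
By Theorem 1 in the first case and by $\ell_p\le\tau_p$ in the second,
$$
\mathrm E\ell_p\lesssim\tau_p/(p\wedge\widetilde N_1)+\widetilde\delta_1 .
$$
Let $p_0$ be the least $p$ for which $\tau_p/(p\wedge\widetilde N_1)\le\widetilde\delta_1$ or $p=2P$. Define $q_0$ likewise. Since $\tau_{2P}\lesssim1/n$, we have $\mathrm E\ell_{p_0}\lesssim\widetilde\delta_1$. For $p<p_0$ we have $\mathrm E\ell_p\lesssim\tau_p/(p\wedge\widetilde N_1)$.

By Lemma 1, the component of $C_{XY}$ orthogonal to $\mathcal V_{p_0/2}\otimes\mathcal V'_{q_0/2}$ has squared norm $\lesssim\ell_{p_0}+\ell'_{q_0}$. This component contains everything that (4) omits, and all blocks with $p\ge p_0$ or $q\ge q_0$. On these blocks, bound the sum in (11) by $\|C_{pq}\|_2^2$. Orthogonality of the blocks gives
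$$
\mathrm E\|\widehat C_{XY}-C_{XY}\|_2^2\lesssim\widetilde\delta_1+\widetilde\delta_2+\sum_{p<p_0,\,q<q_0}g_{pq}(\lambda_{pq}^2),\tag{12}
$$
where $g_{pq}(x)=\mathrm E\sum_l\min\{s_l^2(C_{pq}),x\}$.

The function $g_{pq}$ is nondecreasing and subadditive. The rank bound $3(p\wedge q)$, the inequality $\min(s^2,x)\le s\sqrt x$, and Lemma 1 give, for $p<p_0$ and $q<q_0$,
$$
g_{pq}(x)\lesssim\min\Big\{(p\wedge q)x,\ \ \sqrt x\,(pq)^{-\nu},\ \ \frac{w_pw'_q(pq)^{-2\nu}}{p\wedge\widetilde N_1},\ \ \frac{w_pw'_q(pq)^{-2\nu}}{q\wedge\widetilde N_2}\Big\}.\tag{13}
$$

*Step 3: summation.* Put $b_p=p^{-2\nu}\log2p$. Then $\sum_ppb_p<\infty$, because $\nu>1/2$. Expanding $k_{pq}a_pa'_q$ and using $\log(2pq)\lesssim\log(2p)\log(2q)$, we find
$$
\lambda_{pq}^2\lesssim\frac{b_pb_q}n+\frac{pb_q}{nm_1}+\frac{qb_p}{nm_2}+\frac{p\vee q}{\bar n}.\tag{14}
$$
By subadditivity, these four terms can be treated separately. We repeatedly use
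$$
\sum_{j\text{ dyadic}}\min\{xj,\ yj^{-\gamma}\}\lesssim x^{\gamma/(\gamma+1)}y^{1/(\gamma+1)},\tag{15}
$$
valid for $x,y>0$ and fixed $\gamma>0$. It follows by summing two geometric series on either side of the crossing point.

By the first bound in (13), the first term of (14) contributes $O(1/n)$. By the first and third bounds, the second term contributes at most a constant times
$$
\sum_qqb_q\sum_p\min\Big\{\frac p{nm_1},\ p^{-2\nu-1}+\frac{p^{-2\nu}}{\widetilde N_1}\Big\}
\lesssim(nm_1)^{-\frac{2\nu+1}{2\nu+2}}+(nm_1)^{-\alpha}\widetilde N_1^{\alpha-1}.
$$
The third term is symmetric.

For the fourth term it suffices, by symmetry, to sum $g_{pq}(p/\bar n)$ over $p\ge q$. Write $j=pq$. When $q>\widetilde N_1$, the first two bounds in (13) give
$$
\sum_{q>\widetilde N_1}\sum_j\min\Big\{\frac j{\bar n},\ \frac{j^{1/2-\nu}}{\sqrt{\bar nq}}\Big\}
\lesssim\sum_{q>\widetilde N_1}\bar n^{-\alpha}q^{\alpha-1}\lesssim\bar n^{-\alpha}\widetilde N_1^{\alpha-1}.
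$$
When $q\le\widetilde N_1$, the first and third bounds give
$$
g_{pq}(p/\bar n)\lesssim\min\Big\{\frac j{\bar n},\frac{j^{-2\nu}}p\Big\}+\min\Big\{\frac j{\bar n},\frac{w_pw'_qj^{-2\nu}}{\widetilde N_1}\Big\}.\tag{16}
$$
Put $z=p/q$, which is dyadic, so that $p=\sqrt{jz}$. By (15), the first terms in (16) sum to at most
$$
\sum_z\sum_j\min\{j/\bar n,\ z^{-1/2}j^{-2\nu-1/2}\}\lesssim\bar n^{-\frac{4\nu+1}{4\nu+3}}\sum_zz^{-\frac1{4\nu+3}}\lesssim\bar n^{-\frac{4\nu+1}{4\nu+3}}.
$$

For the second terms, fix $j$. There are at most $L=\log_2(2\widetilde N_1)$ pairs with $pq=j$ and $q\le\widetilde N_1$. Also $\sum_{pq=j}\sqrt{w_pw'_q}\lesssim1$, by (10) and the Cauchy–Schwarz inequality. Bound each minimum by its first entry, or by the geometric mean of its two entries. The total is at most a constant times
$$
\sum_j\min\Big\{\frac{Lj}{\bar n},\ \frac{j^{1/2-\nu}}{(\bar n\widetilde N_1)^{1/2}}\Big\}\lesssim\bar n^{-\alpha}\widetilde N_1^{\alpha-1}L^{2\alpha-1}.
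$$

Since $m\asymp m_1\wedge m_2$, we have shown that (12) is at most a constant times
$$
R_0+\sum_{i=1}^2\Big\{\widetilde\delta_i+\widetilde N_i^{\alpha-1}\big[(nm_i)^{-\alpha}+\bar n^{-\alpha}(\log2\widetilde N_i)^{2\alpha-1}\big]\Big\}.
$$
In either case of Step 2, the $i$th summand is $\lesssim R_i+1/n$. ∎

### 5.6 Proof of Theorem 3

For the upper bound, simulate exactly observed Gaussian curves with covariances $C_{XX}$ and $C_{YY}$. They satisfy (b) and (c). The proof of Theorem 2 uses the law of the unpaired samples only through Theorem 1, so it applies to these curves. Take $N_1,N_2$ so large that $R_1+R_2\le R_0$. Averaging over the simulation removes the randomization without increasing the risk.

All lower bounds rest on an information-theoretic form of Assouad's lemma.

**Lemma 4.** *Let $\Omega\subset\{\pm1\}^D$ satisfy $|\Omega|\ge0.9\cdot2^D$. For $\omega\in\Omega$, let $\mathrm P_\omega$ be the law of the data under a model with cross-covariance $a\sum_l\omega_l\Psi_l$, where the $\Psi_l$ are orthonormal. Suppose that, for some law $\mathrm Q$, the average of $\mathrm{KL}(\mathrm P_\omega\|\mathrm Q)$ over $\Omega$ is at most $D/8$. Then every estimator has average risk at least $a^2D/2$.*

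*Proof.* Take $\omega$ uniform on $\Omega$, and let $\bar\omega_l$ be the posterior mean of $\omega_l$. By Pinsker's inequality and subadditivity of entropy, $\sum_l\bar\omega_l^2/2$ is at most the relative entropy of the posterior with respect to the uniform law on the whole cube. The expectation of this relative entropy is the mutual information plus $\log(2^D/|\Omega|)$, which is at most $D/8+\log(10/9)$. Hence $\sum_l\mathrm E\bar\omega_l^2\le D/2$. The Bayes risk is $a^2\sum_l(1-\mathrm E\bar\omega_l^2)$. ∎

Below, $\eta_0>0$ is a small constant that ensures (b). The constant $\eta>0$ is chosen afterwards. Implied constants in bounds on divergences do not depend on $\eta$.

For integers $p\ge q\ge1$, put $\theta=\eta_0p^{-2\nu-1}$, $\mu=\eta_0q^{-2\nu-1}$ and
$$
a^2=\eta\min\Big\{\frac{\theta\mu}p,\ \frac{(\theta+1/m_1)(\mu+1/m_2)}n\Big\}.
$$
There is an absolute constant $c_4$ such that at least $90\%$ of the $p\times q$ sign matrices have operator norm at most $c_4\sqrt p$ (Vershynin, 2018, Theorem 4.4.5). Let $\Omega$ be the set of these matrices. For small $\eta$ and $\omega\in\Omega$, the matrix $\Xi=a\omega/\sqrt{\theta\mu}$ has norm at most $1/2$. Let $\zeta,\xi$ be jointly Gaussian standard normal vectors with cross-covariance $\Xi$, and set
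$$
X=\sqrt\theta\sum_{j\le p}\zeta_je_j,\qquad Y=\sqrt\mu\sum_{l\le q}\xi_le_l .
$$
These laws belong to $\mathcal F$ and have the same marginals. Their cross-covariances are $a\sum\omega_{jl}\,e_j\otimes e_l$.

Let $\mathrm Q$ correspond to $\Xi=0$. Condition on the times of one paired subject. Let $\Phi$ be the $m_1\times p$ matrix of the values of the $e_j$ at the times for $X$, and put
$$
W=\theta\,\Phi^\top(\theta\Phi\Phi^\top+\sigma^2I)^{-1}\Phi .
$$
Define $W'$ similarly for $Y$. After each of the two measurement vectors is standardized, their cross-covariance $\Upsilon$ has norm at most $1/2$. The conditional divergence is therefore
$$
-\tfrac12\log\det(I-\Upsilon\Upsilon^\top)\le\|\Upsilon\|_2^2=\operatorname{tr}(W\Xi W'\Xi^\top).
$$
We have $W\preceq I$, $W\preceq\theta\Phi^\top\Phi/\sigma^2$ and $\mathrm E\Phi^\top\Phi=m_1I$. Hence $\|\mathrm EW\|\lesssim\theta/(\theta+1/m_1)$, and similarly for $W'$. Since $W$ and $W'$ are independent,
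$$
\mathrm{KL}(\mathrm P_\omega\|\mathrm Q)\lesssim\frac{n\,pq\,a^2}{(\theta+1/m_1)(\mu+1/m_2)}\le\eta\,pq .
$$
For small $\eta$, Lemma 4 gives the lower bound $pq\,a^2/2$. The choices
$$
p=q=1;\qquad p=\lceil(nm_1)^{1/(2\nu+2)}\rceil,\ q=1;\qquad p=q=\lceil\bar n^{1/(4\nu+3)}\rceil
$$
give the orders $1/n$, $(nm_1)^{-(2\nu+1)/(2\nu+2)}$ and $\bar n^{-(4\nu+1)/(4\nu+3)}$, respectively. Exchanging $X$ and $Y$ gives the corresponding term in $m_2$. ∎

### 5.7 Proof of Theorem 4

The upper bound is Theorem 2. In the construction of Section 5.6, the unpaired samples contribute no divergence, so $\mathcal R\gtrsim R_0$. By symmetry it remains to prove $\mathcal R\gtrsim R_1$. Write $N=N_1$ and $r=r_1$. We may assume $N\ge1$, since extra data cannot increase the minimax risk.

*The family.* Let $\mathcal I$ be a set of $D$ index pairs, and let $\omega\in\{\pm1\}^{\mathcal I}$. Choose $\theta_j\ge0$ for the rows of $\mathcal I$ and $\mu_l>0$ for its columns. Put $G_{jl}=a\omega_{jl}/\sqrt{\mu_l}$ on $\mathcal I$ and $G_{jl}=0$ elsewhere. With independent standard normal variables $\zeta_j,\xi_l$, set
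$$
X^0=\sum_j\sqrt{\theta_j}\,\zeta_je_j,\qquad X=X^0+\sum_{j,l}G_{jl}\xi_le_j,\qquad Y=\sum_l\sqrt{\mu_l}\,\xi_le_l .
$$
Then $C_{XY}=a\sum_{\mathcal I}\omega_{jl}\,e_j\otimes e_l$. By (d), the law belongs to $\mathcal F$ if
$$
\sum_jj^{2\nu}\Big(\theta_j+\sum_lG_{jl}^2\Big)\qquad\text{and}\qquad\sum_ll^{2\nu}\mu_l\tag{17}
$$
are below a small constant.

Let $\mathrm Q$ correspond to $G=0$, and put $g=\|G\|_2^2$, which does not depend on $\omega$. Unpaired copies of $Y$ contribute no divergence. Let $\mathrm{KL}_{\rm p}$ and $\mathrm{KL}_{\rm u}$ be the divergences for one paired subject and for one unpaired copy of $X$, averaged over $\omega$. We claim that
$$
\mathrm{KL}_{\rm p}\lesssim\min\{m_1g,\ m_1m_2a^2D+m_1^2g^2\},\qquad
\mathrm{KL}_{\rm u}\lesssim\min\Big\{rg,\ r^2g^2,\ \sum_{\mathcal I}\frac{G_{jl}^2}{\theta_j}\Big\}.\tag{18}
$$
The last entry is used only when all $\theta_j>0$.

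Revealing latent variables can only increase a divergence. Given $X^0$, $\xi$ and the times, the two laws differ by a Gaussian shift. This gives the bounds $m_1g$ and $rg$.

Given only $X^0$ and the times, the two laws are Gaussian with equal means and with covariances $\Sigma,\Sigma_0\succeq\sigma^2I$. Their divergence is at most the symmetrized divergence
$$
\tfrac12\operatorname{tr}\{(\Sigma_0^{-1}-\Sigma^{-1})(\Sigma-\Sigma_0)\}\le\frac{\|\Sigma-\Sigma_0\|_2^2}{2\sigma^4}.
$$
Let $v(s)=\sum_l(\sum_jG_{jl}e_j(s))^2$ be the variance of $X(s)-X^0(s)$. The squared covariance of $X-X^0$ at $(s,s')$ is at most $\{v(s)^2+v(s')^2\}/2$. For a paired subject, averaging over the times thus gives
$$
\mathrm E\|\Sigma-\Sigma_0\|_2^2\le2m_1m_2a^2D+m_1^2\int v^2 .
$$
For an unpaired copy the bound is $r^2\int v^2$. The Khintchine and Minkowski inequalities, with the uniform bound on the $e_j$, give $\mathrm E_\omega v(s)^2\lesssim g^2$. This proves the two bounds that involve $g^2$.

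Finally, reveal the whole unpaired curve, and put $\Theta=\operatorname{diag}(\theta_j)$. The divergence of $N(0,\Theta+GG^\top)$ from $N(0,\Theta)$ is at most $\frac12\operatorname{tr}(\Theta^{-1}GG^\top)$. This completes the proof of (18).

We now apply Lemma 4 on the full cube, once for each term of $R_1$.

*First term.* Let $R=\min\{(nm_1)^{-\alpha},\delta_1\}$. We may assume $r<\infty$, since otherwise $R=0$. Take
$$
p=\lceil R^{-1/(2\nu)}\rceil,\quad\mathcal I=\{1,\dots,p\}\times\{1\},\quad\theta_j=0,\quad\mu_1=\eta_0,\quad a^2=\eta p^{-2\nu-1}.
$$
The sums (17) are small, and $g\lesssim\eta p^{-2\nu}$. We have $nm_1\le p^{2\nu+1}$. Since $R\le\delta_1$, we also have $Nr\lesssim p^{2\nu+1}$ or $Nr^2\lesssim p^{4\nu+1}$. By (18), the total divergence is $\lesssim\eta p$. Hence $\mathcal R\gtrsim p^{-2\nu}\gtrsim R$.

*Second term.* Let $R=N^{\alpha-1}(nm_1)^{-\alpha}$. If $N>nm_1$, then $R\le1/n\le R_0$. Otherwise use the same forms of $\mathcal I$ and $\mu_1$, with
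$$
p=\lceil(nm_1/N)^{1/(2\nu+1)}\rceil,\qquad\theta_j=\eta_0p^{-2\nu-1},\qquad a^2=\eta p^{-2\nu-1}/N .
$$
Again the sums (17) are small. By (18), the total divergence is
$$
\lesssim pa^2(nm_1+Np^{2\nu+1})\lesssim\eta p .
$$
Hence $\mathcal R\gtrsim p^{-2\nu}/N\gtrsim R$.

*Third term.* For bounded $N$ this term is dominated by the second, so let $N$ exceed a large constant depending on $\nu$. Put
$$
L=\Big\lfloor\frac{\log_2N}{(4\nu+3)^2}\Big\rfloor,\qquad x=\Big(\frac{\bar n}{NL^2}\Big)^{1/(2\nu+1)},\qquad R=\frac{Lx}{\bar n}=N^{\alpha-1}\bar n^{-\alpha}L^{2\alpha-1}.
$$
We must show that $\mathcal R\gtrsim R$, and we may assume that $R\ge R_0$. This assumption has two consequences.

First, $Lx\ge\bar n^{2/(4\nu+3)}\ge1$. The inequality $Lx\ge1$ implies $\bar n\ge NL^{1-2\nu}\ge N^{1/2}$. Therefore
$$
x\ge N^{1/(4\nu+3)}/L\ge2^L.\tag{19}
$$
Second, $R\ge1/n$ and $\alpha>1/2$ give $m_1R\le nm_1R^2\le L^2N^{-2/(2\nu+1)}$. Since $2^{(4\nu+2)L}\le N^{1/(4\nu+3)}$, it follows that
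$$
2^{(4\nu+2)L}\,m_1R\le1.\tag{20}
$$

Let $k$ be the largest dyadic number not exceeding $x$. For each $q\in\{1,2,4,\dots,2^{L-1}\}$, put $p=k/q$, which is dyadic by (19). Let $\mathcal I$ be the union of the $L$ integer rectangles $[p,2p)\times[q,2q)$. These have disjoint sets of rows and disjoint sets of columns, and $D=Lk$. On each rectangle take
$$
\theta_j=\frac{\eta_0p^{-2\nu-1}}L,\qquad\mu_l=\frac{\eta_0q^{-2\nu-1}}L,\qquad a^2=\frac\eta{\bar n}.
$$
For $(j,l)\in\mathcal I$,
$$
\frac{G_{jl}^2}{\theta_j}=\frac{\eta L^2k^{2\nu+1}}{\eta_0^2\,\bar n}\le\frac\eta{\eta_0^2N}.
$$
As $q\le N$, this gives $\sum_lG_{jl}^2\le\theta_j$ for $\eta\le\eta_0^2$, so the sums (17) are $O(\eta_0)$. By (18), it also gives $N\,\mathrm{KL}_{\rm u}\lesssim\eta D$.

Summing over the rectangles yields $g\lesssim a^2D\,2^{(2\nu+1)L}$. Moreover, $\eta R/2\le a^2D\le\eta R$. By (18) and (20),
$$
n\,\mathrm{KL}_{\rm p}\lesssim\bar na^2D+(nm_1a^2D)(m_1a^2D)\,2^{(4\nu+2)L}\le\eta D+\eta^2D .
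$$
For small $\eta$, Lemma 4 gives $\mathcal R\ge a^2D/2\ge\eta R/4$. ∎

### 5.8 Proof of Corollaries 1 and 2

If $N_i\le1$, then $R_i\asymp(nm_i)^{-\alpha}$. Also $R_0\lesssim n^{-1}+(nm)^{-\alpha}$. This proves the first statement of Corollary 1. The middle term of $R_0$ is $O(1/n)$ exactly when $m\gtrsim n^{1/(2\nu+1)}$. In that case the last term is also $O(1/n)$, because $m_1m_2\ge m^2$.

In Corollary 2 we have $R_0\asymp n^{-(4\nu+1)/(4\nu+3)}$. In case (i), $\delta_i\asymp N^{-2\nu/(4\nu+1)}$. The second summand of $R_i$ is always $O(n^{-\alpha})$, so it is dominated by the first summand when $N\le n$. When $N>n$, it is $O(n^{-1}\log2n)$ and is dominated by $R_0$. Comparing the remaining powers gives (i).

In case (ii), $\delta_i=0$, which gives the stated rate. It is of order $R_0$ exactly when $N/(\log2N)^{2\nu-1}\gtrsim n^{1/(4\nu+3)}$, which is equivalent to the stated condition. ∎
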